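# PERIODIC SOLUTIONS OF HAMILTON'S EQUATIONS: BRAID INDEX, BRIDGE INDEX AND THE DUAL ACTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider finite unions of periodic orbits on a dynamically convex star-shaped energy surface in $\mathbb R^4$, for instance a smooth strictly convex one. The braid index of such a link equals its bridge index and half of its trunk, and is attained on a disk-like global surface of section. When the Hamiltonian has positive definite Hessian, this number is bounded linearly, with a universal constant, in terms of the Morse indices of the dual action. It is also bounded linearly in terms of the ratio of the action to the least action.

**1. Introduction.** We study periodic solutions of Hamilton's equations in two degrees of freedom,

$$\dot x=\nabla_pH(x,p),\qquad \dot p=-\nabla_xH(x,p).\tag{1.1}$$

When $H$ is convex, with conjugate $G$, the solutions of period $T$ are, up to translation, the extremals of the *dual action*

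$$J_T(x,p)=\int_0^T\{\langle\dot p,x\rangle+G(-\dot p,\dot x)\}\,dt .$$

Clarke [**4**] obtained solutions as local minima of $J_T$. Under suitable hypotheses he deduced from the minimizing property that they run through their orbit only once. Ekeland's index theory [**5**] made this a general principle: a solution that covers its orbit many times has large Morse index.

Covering multiplicity does not survive perturbation. An orbit born by period doubling is simple, although it goes around twice. A more stable count is the number of times an orbit crosses a disk-like global surface of section, which is its minimal period under the return map. This count depends on the disk. We determine its least value, and show that the dual action controls it.

Put $z=p_1+ix_1$, $\zeta=p_2+ix_2$ and $P=(z,\zeta)$, so that (1.1) reads $\dot P=i\nabla H(P)$. With $\omega_0(a,b)=\operatorname{Im}(\bar ab)$, let

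$$\omega(P,P')=\omega_0(z,z')+\omega_0(\zeta,\zeta'),\qquad \alpha_0=\omega(P,dP).$$

Our *standing hypothesis* is that the energy surface $\Sigma=\partial X$ is smooth, compact, transverse to the rays from the origin, and *dynamically convex*. The last condition means that all periodic solutions have (lower semicontinuous) Conley–Zehnder index at least 3. Strictly convex surfaces, those of positive curvature, have this property by a theorem of Hofer, Wysocki and Zehnder [**17**]. We identify $\Sigma$ radially with $S^3$. Periodic orbits are then knots positively transverse to $\ker\alpha_0$.

A *Hopf orbit* is an unknotted periodic orbit of self-linking number $-1$. By Hryniewicz [**18**, Theorem 1.7], these are exactly the orbits that bound disk-like global surfaces of section, and each is the binding of an open book of such disks. For a Hopf orbit $\sigma$ and a finite union $L$ of periodic orbits, set

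$$n(\sigma,L)=\begin{cases}\operatorname{lk}(\sigma,L)&\text{if }\sigma\not\subset L,\\ \operatorname{lk}(\sigma,L\setminus\sigma)+1&\text{if }\sigma\subset L.\end{cases}$$

This is the number of times $L$ crosses the disk, the boundary being counted once if it belongs to $L$.

A *height function* for a link $L$ is a Morse function on $S^3$ with two critical points, both off $L$, whose restriction to $L$ is Morse with distinct critical values. The *bridge index* is the least number of local maxima that such a function has on $L$. The *trunk* [**23**] is the minimum, over height functions, of the largest number of points in which a level sphere meets $L$. The *braid index* is the least number of strands of a closed braid isotopic to the oriented link $L$. One always has

$$\tfrac12\operatorname{trunk}(L)\le\operatorname{bridge}(L)\le\operatorname{braid}(L).\tag{1.2}$$

Both gaps can be arbitrarily large, as connected sums of trefoils and twist knots show.

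THEOREM 1.1. *Let $L$ be a nonempty finite union of periodic orbits on a dynamically convex star-shaped surface $\Sigma\subset\mathbb R^4$. Then*

$$\tfrac12\operatorname{trunk}(L)=\operatorname{bridge}(L)=\operatorname{braid}(L)=\min_\sigma n(\sigma,L),$$

*where $\sigma$ ranges over the Hopf orbits of $\Sigma$.*

No nondegeneracy is assumed. Thus the least return period of an orbit is a knot invariant, and no isotopy can present the orbit with fewer strands than the flow itself does.

The closest earlier results are the following. Hainz and Hamenstädt [**14**] studied orbits of index 3 under a curvature pinching condition. Abbondandolo, Edtmair and Kang [**1**] proved that orbits of least action on strictly convex surfaces are Hopf orbits. Hryniewicz, Salomão and Siefring [**20**] proved that an orbit on $\Sigma$ which bounds an embedded symplectic disk in $X$ is a Hopf orbit; we use this theorem. Hryniewicz and Salomão [**19**] recently showed that every link of orbits on $\Sigma$ is fibered, and that an orbit of genus $g$ has self-linking number $2g-1$. These two properties do not imply the equalities above: the connected sum of two positive trefoils has both, but has trunk 4 and bridge index 3. In knot theory, the equality of bridge and braid index is known for closures of positive braids with a full twist that are knots (Himeno [**15**]), by Floer homology.

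We now return to the dual action. Let $H$ be smooth with positive definite Hessian, and let $\Sigma$ be a compact regular level. For an orbit $\gamma$ of minimal period $T$, let $\operatorname{ind}(\gamma)$ be its Morse index as an extremal of $J_T$; local minima have index zero. Let $A(\gamma)=\frac12\int_\gamma\alpha_0$, and let $A_{\min}$ be the least action of an orbit on $\Sigma$.

THEOREM 1.2. *There is a universal constant $C$ with the following property. Let $H$ be smooth on $\mathbb R^4$ with positive definite Hessian, and let $L$ be a nonempty finite union of periodic orbits on a compact regular level of $H$. Then some Hopf orbit $\sigma$ on that level satisfies*

$$\operatorname{braid}(L)=n(\sigma,L)\le C\sum_{\gamma\subset L}\min\Big\{\operatorname{ind}(\gamma)+1,\ \frac{A(\gamma)}{A_{\min}}\Big\}.$$

The constant involves no pinching or curvature bound. We do not try to optimize it. An example in §5 shows that linear growth in the index is the best possible, and that the index does not bound the genus.

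In §2 we prove that every transverse link of trunk $2k$ is the lower end of a symplectic cobordism to a closed braid on at most $k$ strands. In §3 we prove that for a link of orbits such a cobordism produces a Hopf orbit with $n(\sigma,L)\le k$. In §4 the dual action is used to bound the trunk. The two theorems are deduced in §5.

**2. Transverse links and their trunk.** No flow appears in this section. All links are positively transverse to the standard contact structure of $S^3$.

2.1. *Cobordisms.* Write $L\preceq L'$ if there is a properly embedded symplectic surface in $\mathbb C^2\setminus\{0\}$ which is the cone over $L$ near the origin and the cone over $L'$ near infinity. By Etnyre and Golla [**7**, Lemmas 2.2, 2.4, 2.6, 2.8], this relation is transitive, and it holds when $L'$ comes from $L$ by one of the following moves.

(a) A transverse isotopy.

(b) A homotopy through transverse curves with one positive crossing change. Positive means that the velocity of the first strand relative to the second, the tangent of the first, and the tangent of the second form a positive basis.

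(c) The insertion of a positive half twist between two nearly parallel strands in a small Darboux ball. This includes the insertion of a positive generator in a closed braid.

By Gray's theorem, (a) covers deformations of the contact structure that keep $L$ transverse. It also covers contactomorphisms preserving the coorientation [**6**].

THEOREM 2.1. *If a transverse link $L$ has trunk $2k$, then $L\preceq B$ for some closed braid $B$ on at most $k$ strands.*

The proof adapts the method by which Eliashberg [**6**] and Giroux [**11**] simplify a family of spheres in a tight manifold. Here the link has to be carried along. For Legendrian braids a related decomposition appears in [**8**].

2.2. *Dividing functions.* On the round sphere write $\zeta=u+it$, and call $(\alpha_0,t)$ the *model*. Take a height function realizing the trunk of $L$, and denote it also by $t$. After a change in two small balls disjoint from $L$, the contact form $\alpha$ and the function $t$ agree with the model in charts around the two critical points, which we call the poles.

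Let $S_t$ be the level spheres. Write $\alpha=\beta_t+w_t\,dt$ and $E(\beta,v)=v\,d\beta+\beta\wedge dv$. The contact condition is

$$E(\beta_t,w_t)-\beta_t\wedge\partial_t\beta_t>0.\tag{2.1}$$

The characteristic foliation of $S_t$ is directed by the field $Y$ with $\iota_Y\Omega=\beta_t$, where $\Omega$ is a positive area form. A singular point has the sign of $\operatorname{div}Y$, so sources are positive and sinks negative. A *puncture* is a point where $L$ crosses $S_t$; it has the sign of $dt(\dot L)$.

We use the following facts from Giroux's theory of spheres in a tight manifold [**10**, **11**]; see also [**21**].

(i) There are no closed leaves. If $E(\beta_t,v)>0$, then $\{v=0\}$ is a single circle, which the leaves cross from $v>0$ to $v<0$.

(ii) Conversely, a circle transverse to the leaves, with all positive singular points on its upstream side and all negative ones on its downstream side, is the zero set of such a $v$. Such a circle exists if the singular points are nondegenerate or saddle-nodes, and no leaf runs from a negative one to a positive one.

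(iii) (Elimination in families [**11**, Lemme 2.15].) Let $c_t$, $|t-t_0|\le\varepsilon$, be a continuous family of closures of separatrices, each joining a source to a positive saddle. The contact structure can be deformed in an arbitrarily small neighborhood $U$ of $\bigcup c_t$ so that all singular points in $U$ remain positive, and there are none in $U\cap S_t$ for $|t-t_0|<\varepsilon$.

A *dividing function* on $S_t$ is a function $v$ with $E(\beta_t,v)>0$ which has the sign of each puncture at that puncture. A *retrograde segment* is a piece of leaf that runs from a negative singular point or puncture to a positive singular point or puncture. By (i), a sphere with a dividing function has no retrograde segment.

LEMMA 1. *Suppose that the singular points of $S_{t_0}$ are nondegenerate or saddle-nodes, and that there is no retrograde segment.*

(1) *If $S_{t_0}$ is transverse to $L$, it has a dividing function.*

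(2) *Suppose that $L$ is tangent to $S_{t_0}$ at a point whose leaf runs from a source to a sink and contains no other point of $L$. Then there is a function $v$ near $S_{t_0}$ which is dividing on each level, and which vanishes at that point with $dv(\dot L)\neq0$.*

PROOF. Take a circle $\Gamma$ as in (ii). The leaves crossing it fill an annulus $\Gamma\times\mathbb R$. A puncture outside this annulus lies on a leaf that stays on one side of $\Gamma$. This is the side of its own sign, since otherwise the leaf would give a retrograde segment. On each leaf of the annulus the positive punctures precede the negative ones. We can therefore replace $\Gamma$ by a graph over $\Gamma$ that separates them, and apply (ii).

In case (2), pass the graph through the point of tangency. There $\beta_{t_0}(\dot L)>0$, so $L$ is transverse to the leaf. The direction of the graph can be any direction transverse to the leaf. Choose it so that $dv(\dot L)>0$ if $t|_L$ has a minimum, and $dv(\dot L)<0$ if it has a maximum. Any smooth extension of $v$ then has the required signs on nearby levels. □

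LEMMA 2. *After moves* (a) *and* (b) *that do not change the numbers of punctures, there is a function $v$ on $S^3$, equal to $u$ near the poles, with these properties. On every level $E(\beta_t,v)>0$. Along $L$ one has $v\,dt>0$, except at the extrema of $t|_L$, where $v=0$ and $dv(\dot L)\ne0$.*

PROOF. Make the family of spheres generic. Then no singular point lies on $L$, and each sphere shows at most one of the following accidents, unfolded transversally: a saddle-node, a saddle connection, a point of $L$ on a separatrix, two points of $L$ on one leaf, or a tangency with $L$.

Call a level *exceptional* if it has a retrograde segment. By Lemma 1 the other levels form an open set. On an exceptional level the retrograde segment is the only accident. All other separatrices, and the prolongations of the segment, therefore run to sources or sinks without meeting $L$. Once the segment is broken no other can replace it, so the level is isolated. Hence there are finitely many exceptional levels.

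*Step 1: segments with a saddle at one end.* Let $t_0$ be such a level. Replacing $t$ by $-t$ reverses the leaves and all signs, so we may assume that the segment ends at a positive saddle. The other incoming separatrix of this saddle comes from a source, and its closure misses $L$. For small $\varepsilon$ it persists as a family $c_t$ disjoint from $L$, and $t_0$ is the only exceptional level with $|t-t_0|\le2\varepsilon$. The number of singular points is constant on this interval.

For $t\neq t_0$, the arc $c_t$ lies in the positive region of any dividing function. By compactness we can choose $U$ in (iii) inside $\{|t-t_0|<2\varepsilon\}$, disjoint from $L$, and so thin that for $|t-t_0|\ge\varepsilon/2$ the set $U\cap S_t$ lies in the positive region of some dividing function.

Perform the elimination. For $|t-t_0|\ge\varepsilon/2$, the old zero circles still satisfy (ii) and still separate the punctures. These levels are therefore not exceptional. For $|t-t_0|<\varepsilon$ the spheres have lost two singular points. Restore genericity there by a small perturbation.

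We have replaced $t_0$ by finitely many exceptional levels, each with fewer singular points. Repetition of this step must end. All remaining retrograde segments then join two punctures.

*Step 2: segments joining two punctures.* Around such a segment choose a flow box $(a,b,t)$ in which the leaves are the lines in the direction of increasing $a$. After rescaling, $\alpha=db+w\,dt$, and (2.1) says $\partial_aw<0$. Taking $-w$ as the first coordinate, we get

$$\alpha=db-a\,dt,$$

with $da\wedge db\wedge dt$ positive. Write the positive and negative strands as $(a_\pm(t),b_\pm(t),t)$. Transversality means $b_+'>a_+$ and $b_-'<a_-$. At $t_0$ we have $b_+=b_-$ and $a_-<a_+$, and hence $b_+'>b_-'$.

Decrease $a_+$ near $t_0$ until $a_+(t_0)<a_-(t_0)$. The strand stays transverse, and it passes once through the other strand. The sign of the crossing change is that of

$$\det\big((-1,0,0),\ (a_+',b_+',1),\ -(a_-',b_-',1)\big)=b_+'-b_-'>0.$$

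So this is a move (b). It removes the retrograde segment. It creates no new one, since a positive puncture has only moved upstream.

Now Lemma 1 applies near every level. The conditions on $v$ are convex, so a partition of unity in $t$ completes the proof. □

2.3. *Proof of Theorem* 2.1. By (i), the function $v$ vanishes along one circle on each sphere. Hence there is a diffeomorphism onto the round sphere that preserves $t$, equals the given charts near the poles, and carries $\{v>0\}$ to $\{u>0\}$. Here we use that the orientation-preserving diffeomorphisms of $S^2$ preserving a given disk form a connected group. We also arrange that, at each extremum of $L$, the direction of the leaf goes to that of the model.

Multiply $\alpha$ by $u/v$. Since $E(g\beta,gv)=g^2E(\beta,v)$, we now have $E(\beta_t,u)>0$. The model satisfies the same inequality.

Call a link *admissible* if $u\,dt>0$ along it, except at finitely many nondegenerate extrema of $t$, at which $u=0$, $du\ne0$ and $\alpha_0>0$. Our link is admissible. Let $\chi(t)\ge0$ vanish near $t=\pm1$ and equal 1 outside a very small neighborhood of these values. By (2.1), the form

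$$(1-s)\alpha+s\alpha_0+K\chi u\,dt$$

is contact and positive on $L$ when $s=0$ and $K\ge0$. The same holds for all $s\in[0,1]$ when $K$ is large. We may therefore replace $\alpha$ by

$$\alpha_K=\alpha_0+K\chi u\,dt .$$

Any isotopy through admissible links is a transverse isotopy for $\alpha_K$ once $K$ is large.

Let $\phi=\arg z$. Admissible isotopies can rotate each level sphere in $\phi$, and can tilt the tangent at an extremum as close to $\partial_\phi$ as we wish. They can then raise a maximum, or lower a minimum, along a line $\{u=0,\ \phi=\text{const}\}$. Only other extrema can be in the way, since the rest of $L$ avoids $\{u=0\}$.

Suppose that the next extremum above some maximum is a minimum. Rotate until they have the same $\phi$, and raise the maximum until they almost touch. We have two strands nearly parallel to $\partial_\phi$. The lower passes from $u>0$ to $u<0$, and the upper from $u<0$ to $u>0$. Replace them by an ascending strand in $u>0$ and a descending strand in $u<0$, both with $\phi$ increasing.

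In the $(u,t)$-plane, the vector joining the old strands turns clockwise through some angle $\vartheta<\pi$. The vector joining the new ones turns counterclockwise through $\pi-\vartheta$. So this is a move (c). The new link is admissible and has two fewer extrema. It still meets every level in at most $2k$ points.

After finitely many such moves all minima lie below all maxima, so there are at most $k$ of each. Give the extrema distinct values of $\phi$. Then lower the minima into $t<0$ and raise the maxima into $t>0$. Put

$$\theta=\arg\Big(\frac{u}{\sqrt{u^2+\varepsilon^2}}+it\Big).$$

The form $d\theta$ is a positive multiple of $u(u^2+\varepsilon^2)\,dt-\varepsilon^2t\,du$. Near the extrema, $-t\,du>0$ and $u\,dt\ge0$ along the link. Elsewhere the first term dominates for small $\varepsilon$. Thus the link is a closed braid on at most $k$ strands for the open book $\theta$, whose pages are disks.

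The Reeb field of $\alpha_K$ is a positive multiple of $\big(iz/2,\ i\zeta/(2+K\chi)\big)$. It is tangent to the binding and positively transverse to the pages, so the open book supports $\alpha_K$. Giroux's uniqueness argument [**12**] joins $\alpha_K$ linearly to the standard form of this open book, after adding a large multiple of $g\,d\theta$, where $g\geq 0$ vanishes only on the binding. The link stays transverse during this deformation. It is therefore transversely isotopic to a closed braid on at most $k$ strands. □

**3. Periodic orbits below a closed braid.**

THEOREM 3.1. *Let $L$ be a nonempty finite union of periodic orbits on a dynamically convex star-shaped surface $\Sigma$. If $L\preceq B$, where $B$ is a closed braid on $d$ strands, then there is a Hopf orbit $\sigma$ with $n(\sigma,L)\le d$.*

We cap off $L$, in the manner of [**7**], and stretch the neck, in the manner of [**17**]. The conclusion has a smooth analogue for positive braids with a full twist, due to Feller and Krcatovich [**9**].

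3.1. *The cap.* Let $\Delta^2$ be the full twist on $d$ strands. For large $m$, the braid $\Delta^{2m}$ is the product of $B$ and a positive word. Hence $L\preceq L'$, where $L'$ is the closure of $\Delta^{2m}$. We realize $L'$ as $d$ orbits of the action $(e^{ims}z,e^{is}\zeta)$ with $0<m|z|^2<|\zeta|^2$. Let $Z$ be the cobordism, rescaled so that it is the cone over $L$ on a ball containing $X$ in its interior.

For large $R$, compactify the domain

$$\{m|z|^2+|\zeta|^2<R,\quad |z|^2<R/2m\}$$

by symplectic cuts along its two boundary faces. The result is a Hirzebruch surface $W$. The first face gives a fiber $F$ and the second a section $D$, with

$$F\cdot F=0,\qquad F\cdot D=1,\qquad c_1(F)=2.$$

The symplectic form is exact on $W\setminus(F\cup D)$. Each outer end of $Z$ closes up smoothly and meets $F$ symplectically orthogonally in one point. The closure $\bar Z$ is a 2-cycle disjoint from $D$, with $F\cdot\bar Z=d$.

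3.2. *Stretching the neck.* Approximate $\Sigma$ in $C^\infty$ by nondegenerate surfaces $\Sigma_j=\partial X_j$ tangent to $\Sigma$ along $L$. (Perturb the second derivatives along $L$ first, and then perturb generically away from $L$.) The link $L$ still consists of orbits. By lower semicontinuity, for large $j$ all periodic solutions on $\Sigma_j$ of action at most $\omega(F)$ have index at least 3.

Fix such a $j$. Choose a compatible almost complex structure on $W$ that is cylindrical near $\Sigma_j$, makes $F$, $D$ and $\bar Z\setminus X_j$ holomorphic, and is otherwise generic. Stretch the neck along $\Sigma_j$. The Gromov–Witten count of fibers through a point is 1 [**22**]. So for each neck length there is a stable holomorphic sphere in the class of $F$ through the origin.

Its components meet $F$ nonnegatively, with total zero. Since the curve is connected and is not contained in $F$, it misses $F$. In particular no component covers $D$. By exactness every nonconstant component meets $D$. Hence there is just one, and it is somewhere injective. By the adjunction formula it is embedded.

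By the compactness theorem [**2**], a sequence of these spheres converges to a building of genus zero. The same intersection argument applies to its top level. A component there that missed $D$ would have only negative ends and lie in an exact manifold, contrary to Stokes' theorem. Thus the top level is a single somewhere injective curve $\mathcal C$. It meets $D$ once, so it is not contained in $\bar Z$, and it passes through the region where the structure is generic.

Since the spheres pass through the origin, $\mathcal C$ has $r\ge1$ negative ends. Their actions are at most $\omega(F)$, so their indices $\mu_1,\dots,\mu_r$ are at least 3. Transversality and the index formula [**24**] give

$$0\le\operatorname{index}\mathcal C=-(2-r)+2c_1(F)-\sum_l\mu_l\le2-2r .$$

So there is one end, at a periodic solution $\sigma_j$ of index 3.

Cut an approximating sphere at a level far down this end. The cut is a single circle $\sigma_j'$, as $C^1$-close to $\sigma_j$ as we wish. The inner part is an embedded symplectic disk in a rescaled copy of $X_j$. We may choose the level so that $\sigma_j'$ misses $L$. The inner part has intersection number $\operatorname{lk}(\sigma_j',L)$ with $\bar Z$, and the outer part meets $\bar Z$ nonnegatively. Hence

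$$\operatorname{lk}(\sigma_j',L)\le d.\tag{3.1}$$

3.3. *The limit orbit.* The actions of the $\sigma_j$ are bounded, so a subsequence converges to a periodic solution $\sigma$ on $\Sigma$ of index at most 3. On a dynamically convex surface multiple covers have index at least 5, so $\sigma$ is simple. For large $j$, the knot $\sigma_j'$ is therefore transversely isotopic to $\sigma$. Attach the trace of this isotopy to the inner disk and rescale [**7**, Lemmas 2.1, 2.4]. This shows that $\sigma$ bounds an embedded symplectic disk in $X$. By [**20**, Theorem 1.1], $\sigma$ is a Hopf orbit.

If $\sigma\not\subset L$, then (3.1) is the desired inequality. If $\sigma\subset L$, then

$$\operatorname{lk}(\sigma_j',L)=\operatorname{lk}(\sigma,L\setminus\sigma)+\operatorname{lk}(\sigma_j',\sigma),$$

and we must show that the last term is at least 1. Since $\sigma$ has self-linking number $-1$, it suffices to show that $\sigma'_j$ winds at least twice around $\sigma$ in a global frame of the contact structure.

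For an orbit of index 3, eigenfunctions of the asymptotic operator with nonnegative eigenvalue wind at least twice [**16**]. If $\sigma_j=\sigma$, the negative end of $\mathcal C$ is not part of the trivial cylinder, so it approaches $\sigma$ along such an eigenfunction. If $\sigma_j\neq\sigma$ along a subsequence, the normalized displacements of $\sigma_j$ from $\sigma$ subconverge to a nonzero periodic solution of the linearized flow. This is an eigenfunction with eigenvalue zero. In both cases the claim follows. □

**4. The dual action and the trunk.** In this section $H''$ is positive definite, $C$ denotes universal constants, and

$$k=\sum_{\gamma\subset L}\min\{\operatorname{ind}(\gamma)+1,\ A(\gamma)/A_{\min}\}.$$

PROPOSITION 4.1. $\operatorname{trunk}(L)\le Ck$.

4.1. *Negative variations.* Along a solution $P$, the second variation of $J_T$ is

$$q(V)=\int_0^T\{\langle H''(P)^{-1}i\dot V,i\dot V\rangle-\omega(V,\dot V)\}\,dt,$$

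defined on loops modulo constants. Variations supported in nonoverlapping intervals are $q$-orthogonal. We obtain negative ones by rescaling pieces of the velocity, a device also found in [**13**].

LEMMA 3. *Let $t_0<\dots<t_6$ lie within one period. Let $o\in\mathbb R^4$, $\Lambda>0$ and $P_j=P(t_j)-o$. Suppose that, for all $j$ and $l$,*

$$|\omega(P_j,P_l)|\le\Lambda,\qquad\int_{t_{j-1}}^{t_j}\omega(P-o,dP)\ge12\Lambda .$$

*Then $q(V)<0$ for some $V$ supported in $[t_0,t_6]$.*

PROOF. Let $f$ equal a constant $a_j$ on $[t_{j-1},t_j]$, and zero elsewhere. The five linear conditions $\int f=0$ and $\int f\dot P=0$ have a nonzero solution $(a_1,\dots,a_6)$. Let $g$ and $y$ be the primitives of $f$ and $f\dot P$ that vanish outside $[t_0,t_6]$.

Put $V=y-g\dot P$, so that $\dot V=-g\ddot P$. Using $\ddot P=iH''(P)\dot P$ and integrating by parts, we find

$$q(V)=\int g\,\omega(y,\ddot P)\,dt=-\int\omega(y,dy).$$

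With $d_j=P_j-P_{j-1}$, the last integral equals

$$\sum_ja_j^2\Big(\int_{t_{j-1}}^{t_j}\omega(P-o,dP)-\omega(P_{j-1},P_j)\Big)+\sum_{j<l}a_ja_l\,\omega(d_j,d_l).$$

The first sum is at least $11\Lambda\sum a_j^2$. The second is at most $4\Lambda\cdot\frac52\sum a_j^2$ in absolute value. □

4.2. *Time estimates.* As in [**3**], we normalize $X$ by its John ellipsoid, which we put in symplectic normal form. This gives affine coordinates $(z,\zeta)$ and a number $M\ge1$ such that, up to a constant factor in $\omega$,

$$B(2)\subset X\subset B(8),\qquad \omega(P,P')=\omega_0(z,z')+M\omega_0(\zeta,\zeta').$$

Here $B(r)$ is the Euclidean ball of radius $r$. There is no upper bound on $M$.

Let $(n_1,n_2)$ be the outer unit normal of $\Sigma$, and parametrize the orbits by

$$\dot z=in_1,\qquad\dot\zeta=in_2/M.$$

From now on "time" refers to this parameter. The hypotheses of Lemma 3 do not depend on the parametrization. For any $o$ with $|o|\le1$,

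$$\omega(P-o,\dot P)=\langle P-o,(n_1,n_2)\rangle\ge1.\tag{4.1}$$

Put $\tau=M\arg\zeta$, and call the level sets of $\tau$ *pages*.

LEMMA 4. (1) *The link spends time at most $Ck$ in any wedge $\{|\tau-\tau_0|\le1\}$. This remains true if the origin is first moved by a distance at most 1.*

(2) *The link spends time at most $Ck$ in $\{|\zeta|\le1\}$.*

PROOF. Consider one orbit $\gamma$. By (4.1) its total time is at most $2A(\gamma)$. The least action is monotone under inclusion of convex bodies [**5**], so $A_{\min}\le64\pi$. This proves both bounds in terms of $A(\gamma)/A_{\min}$. It remains to prove them in terms of the index.

(1) Any two points of $\Sigma$ in the closed wedge satisfy $|\omega(P,P')|\le81+M\cdot81\cdot(2/M)=:\Lambda$. Start at a time in the wedge. Repeatedly wait for time $12\Lambda$, and then advance to the next time in the wedge. Each step accounts for at most $12\Lambda$ of the time spent there. By (4.1), any six consecutive steps satisfy the hypotheses of Lemma 3. So fewer than $6(\operatorname{ind}(\gamma)+1)$ steps are completed in one period.

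(2) Put $\Lambda=65$. If $M<(72\Lambda)^2$, boundedly many wedges cover $\Sigma$, and (1) applies. Otherwise consider an interval of duration $72\Lambda$ that starts at a time $t_0$ with $|\zeta(t_0)|\le1$, and take $o=(0,\zeta(t_0))$. Any two points of this arc satisfy

$$|\omega(P-o,P'-o)|\le64+M(72\Lambda/M)^2\le\Lambda .$$

By (4.1) and Lemma 3, the interval supports a negative variation. At most $\operatorname{ind}(\gamma)$ nonoverlapping such intervals fit in one period. Hence $\operatorname{ind}(\gamma)+1$ of them cover all times at which $|\zeta|\le1$. □

4.3. *Proof of Proposition* 4.1. Average over translations of $\zeta$ by at most $1/2$. By Lemma 4(2), one of them makes $\zeta\ne0$ on $L$ and gives $\int dt/|\zeta|\le Ck$ over the part of $L$ that lay in $\{|\zeta|\le1\}$. By Lemma 4(1), it follows that $\int dt/|\zeta|\le Ck$ over each wedge.

Put $\eta=1/200$. Since $|\dot\tau|\le1/|\zeta|$, we can choose pages, spaced at most $\eta$ apart, each of which meets $L$ transversally in at most $Ck$ points. They cut $\Sigma\setminus\{\zeta=0\}$ into slabs.

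Consider one slab $\tau_0\le\tau\le\tau_1$. By averaging again, translate $z$ by at most $1/2$ so that $z\neq0$ on $L$ and $\int dt/|z|\le Ck$ over this slab. The translation does not change the pages. With $\phi=\arg z$ we have $|\dot\phi|\le1/|z|$. So we can choose walls $\phi=\phi_j$, spaced at most $\eta$ apart, that meet $L$ transversally in at most $Ck$ points of the slab.

Put $\rho=|z|^2/|P|^2$. Between the walls $\phi_j$ and $\phi_{j+1}$ define

$$\Theta=(1-\rho)(\tau-\tau_0)+\rho(\phi-\phi_j)\in[0,\eta].$$

Since $1\le|P|\le9$ and $|\dot\rho|\le2$, we get from (4.1)

$$\dot\Theta=\frac{\omega(P,\dot P)}{|P|^2}+\big(\phi-\phi_j-(\tau-\tau_0)\big)\dot\rho\ \ge\ \frac1{81}-2\eta>0 .$$

Thus the walls cut the part of $L$ in the slab into at most $Ck$ arcs, and $\Theta$ increases along each of them.

Use $\tau$ and $w=z/|\zeta|$ as coordinates on the slab. Both $\rho$ and $\phi$ depend only on $w$, so $\Theta$ increases with $\tau$ when $w$ is fixed. After a $C^1$-small perturbation, no other point of the link in the slab has the same $w$ as a cut point. On each arc replace the height $\tau$ by

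$$\tau_0+(\tau_1-\tau_0)\frac{\Theta+\eta}{3\eta},$$

keeping $w$. Rejoin the ends by segments on which $w$ is constant. Linear interpolation of the heights preserves the order of the points over each $w$. It is therefore an isotopy that fixes the endpoints on the two boundary pages. The new tangle consists of at most $Ck$ arcs, each monotone in $\tau$.

Do this in every slab and round the corners. We obtain a generic link, isotopic to $L$, which meets every page in at most $Ck$ points. Project it to the round sphere, and shrink it within the pages toward the circle $z=0$. On the shrunken link, the height function $\operatorname{Re}\zeta$ is $C^2$-close to $\cos(\arg\zeta)$. Its level spheres therefore meet the link in at most $2Ck$ points. □

**5. Proofs of the main theorems.**

PROOF OF THEOREM 1.1. Let $\sigma$ be any Hopf orbit. The link $L\setminus\sigma$ is positively transverse to the pages of an open book with binding $\sigma$ and disk pages. So it is a closed braid on $\operatorname{lk}(\sigma,L\setminus\sigma)$ strands. A closed braid together with its axis is a closed braid with one more strand. Hence

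$$\operatorname{braid}(L)\le n(\sigma,L).$$

On the other hand, Theorems 2.1 and 3.1 give a Hopf orbit with $n(\sigma,L)\le\frac12\operatorname{trunk}(L)$. Together with (1.2), this proves all the equalities. □

PROOF OF THEOREM 1.2. The energy surface is strictly convex, and hence dynamically convex. Combine Theorem 1.1 with Proposition 4.1. □

We finish with the example announced in §1. Let $a<b$ be coprime positive integers, and let $H_0=\frac12(a|z|^2+b|\zeta|^2)$. The solution $\gamma(t)=(e^{iat},\varepsilon e^{ibt})$ is the $(a,b)$ torus knot, of braid index $a$.

Let $S_0$ be the Hessian of $\frac12(a|z|^2+\frac12|\zeta|^2)$. Since $(H_0''-S_0)\dot\gamma=O(\varepsilon)$, there are symmetric matrices $S(t)=S_0+O(\varepsilon)$ with $S\dot\gamma=H_0''\dot\gamma$. Add to $H_0$ the term $\frac12\langle(S-H_0'')\nu,\nu\rangle$, where $\nu$ is the normal displacement from $\gamma$, multiplied by a logarithmic cutoff with very small support. The new Hessian stays close to the segments joining $H_0''$ to $S(t)$, so it is positive definite. The curve $\gamma$ is still a solution, and the Hessian along it is $S(t)$.

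For $S_0$, the form $q$ is nonpositive only on the Fourier modes $(e^{ijt},0)$ with $1\le j\le a$. Hence $\operatorname{ind}(\gamma)\le2a$ for small $\varepsilon$. The linear growth in Theorem 1.2 therefore cannot be improved. Keeping $a=2$ and letting $b\to\infty$ shows that orbits of index at most 4 can have arbitrarily large genus.

REFERENCES

1. A. Abbondandolo, O. Edtmair and J. Kang, *On closed characteristics of minimal action on a convex three-sphere*, arXiv:2412.01777.
2. F. Bourgeois, Y. Eliashberg, H. Hofer, K. Wysocki and E. Zehnder, *Compactness results in symplectic field theory*, Geom. Topol. **7** (2003), 799–888.
3. J. Chaidez and O. Edtmair, *3D convex contact forms and the Ruelle invariant*, Invent. Math. **229** (2022), 243–301.
4. F. H. Clarke, *Periodic solutions of Hamilton's equations and local minima of the dual action*, Trans. Amer. Math. Soc. **287** (1985), 239–251.
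5. I. Ekeland, *Convexity methods in Hamiltonian mechanics*, Springer, Berlin, 1990.
6. Y. Eliashberg, *Contact 3-manifolds twenty years since J. Martinet's work*, Ann. Inst. Fourier **42** (1992), 165–192.
7. J. B. Etnyre and M. Golla, *Symplectic hats*, arXiv:2001.08978.
8. J. B. Etnyre and V. Vértesi, *Legendrian satellites*, Int. Math. Res. Not. (2018).
9. P. Feller and D. Krcatovich, *On cobordisms between knots, braid index, and the Upsilon-invariant*, Math. Ann. **369** (2017), 301–329.
10. E. Giroux, *Convexité en topologie de contact*, Comment. Math. Helv. **66** (1991), 637–677.
11. ——, *Structures de contact en dimension trois et bifurcations des feuilletages de surfaces*, Invent. Math. **141** (2000), 615–689.
12. ——, *Géométrie de contact: de la dimension trois vers les dimensions supérieures*, Proc. ICM (Beijing, 2002), vol. II, 405–414.
13. P. Haim-Kislev, *On the symplectic size of convex polytopes*, arXiv:1712.03494.
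14. S. Hainz and U. Hamenstädt, *Topological properties of Reeb orbits on boundaries of star-shaped domains in $R^4$*, arXiv:0911.3617.
15. K. Himeno, *The bridge index and the braid index for twist positive knots*, preprint.
16. H. Hofer, K. Wysocki and E. Zehnder, *Properties of pseudo-holomorphic curves in symplectisations.* II, Geom. Funct. Anal. **5** (1995), 270–328.
17. ——, *The dynamics on three-dimensional strictly convex energy surfaces*, Ann. of Math. (2) **148** (1998), 197–289.
18. U. L. Hryniewicz, *Systems of global surfaces of section for dynamically convex Reeb flows on the 3-sphere*, J. Symplectic Geom. **12** (2014), 791–862.
19. U. L. Hryniewicz and P. A. S. Salomão, *Right-handedness on strictly convex energy levels and a conjecture of Ghys*, arXiv:2612.41346.
20. U. L. Hryniewicz, P. A. S. Salomão and R. Siefring, *On the knot types of periodic Reeb orbits of dynamically convex contact forms*, arXiv:2512.08190.
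21. P. Massot, *Topological methods in 3-dimensional contact geometry*, Contact and Symplectic Topology, Bolyai Soc. Math. Stud. **26**, Springer, 2014.
22. D. McDuff and D. Salamon, *$J$-holomorphic curves and symplectic topology*, 2nd ed., Amer. Math. Soc., Providence, R.I., 2012.
23. M. Ozawa, *Waist and trunk of knots*, Geom. Dedicata **149** (2010), 85–94.
24. C. Wendl, *Lectures on symplectic field theory*, arXiv:1612.01009.
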